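# Stable Learning in Large Populations Without Storage Functions: Kelvin Meets Willems and Lyapunov

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of Nash equilibria in large populations that follow an unknown well-behaved learning rule and receive payoffs from a counterclockwise dissipative (CCW) mechanism. Jeng and Martins recently proved global asymptotic stability when the mechanism has a smooth storage function that dissipates strictly and satisfies a definiteness condition. We show that none of these requirements is needed if the mechanism forgets its initial state exponentially while the population stays near a Nash equilibrium. Stability is then decided by the potential of the stationary game. In particular, a unique Nash equilibrium is globally asymptotically stable under every well-behaved rule. For twice continuously differentiable output maps, we also construct a Lipschitz Lyapunov function for it that is common to all these rules. The stability theorem and the storage-based theorem both follow from a single criterion. We further show that exponential forgetting cannot be relaxed to asymptotic stability, and that, with four or more strategies, CCW from rest is necessary for convergence under all rules and all added potential games. For anticipatory payoffs, concavity of the anticipated component is the exact condition for CCW.

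## I. Introduction

In a population game, many indistinguishable agents choose among finitely many strategies and revise their choices as payoffs change [1]. A learning rule specifies the revision rates, and a payoff mechanism converts the history of the strategy shares into payoffs. The mechanism may have its own dynamics, as when a road toll is computed from filtered traffic counts. A designer usually knows the mechanism much better than the rule, so guarantees should hold for many rules at once.

We consider two such guarantees. The first is that the population approaches the Nash equilibria. The second, Lyapunov stability, is that a small disturbance of an equilibrium cannot cause a large excursion.

### A. Passivity Approaches and the Remaining Gap

For memoryless potential games, Sandholm [2] obtained both guarantees from the potential. For dynamic mechanisms, $\delta$-passivity [3] supplies Lyapunov functions, but it restricts the rule. Martins, Certório and Hankins [5] used Angeli's counterclockwise dissipativity (CCW) [4] to prove convergence for every well-behaved rule; see also [6]. Their theorem does not assert stability.

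The closest earlier work is that of Jeng and Martins [7]. Their Theorem 3 proves global asymptotic stability for every well-behaved rule under three additional requirements. The mechanism must have a continuously differentiable storage function, its dissipation rate may vanish only at rest, and an associated function must attain its minimum exactly at the equilibria. Their Theorem 5 verifies these requirements, using a Bregman divergence, for anticipatory mechanisms with a concave potential and a strictly concave anticipated component. CCW does not imply the three requirements, as the linear toll in §VII shows.

Multistability of CCW loops is studied in [8]. In the related theory of nonlinear negative imaginary systems, the Lyapunov results of [9], [10] also assume smooth storage functions, and use strictness to obtain asymptotic stability. The storage-free result of [11] concerns finite-gain stability and needs strictness and integral quadratic constraints. Converse theorems for linear systems are given in [12].

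### B. Main Objective, Contributions and Paper Structure

Our objective is to deduce stability from the input-output CCW property itself. The contributions are as follows.

1. Theorem 1 is a stability criterion that contains [7, Theorem 3] and involves no storage function.
2. Theorem 2, the main result, covers every CCW mechanism that forgets its initial state exponentially near Nash equilibria. It shows that the potential of the stationary game decides stability, for all well-behaved rules at once. Theorem 3 supplies a common Lyapunov function when the Nash equilibrium is unique.
3. Example 1 and Theorem 4 show that neither hypothesis of Theorem 2 can be dropped.
4. Theorem 5 replaces the sufficient conditions of [7, Theorem 5] by weaker ones and proves a matching converse.

Several tools have classical sources. The available work of §III is Willems' available storage [13]. Its use together with slow and fast paths follows the thermodynamics of materials with memory [14]. The backward-limit argument in Theorem 1 comes from the theory of semidefinite Lyapunov functions [15]. Comparing exponentially close trajectories to obtain Lipschitz value functions is familiar in ergodic optimization [16], and the maximum in Theorem 3 is borrowed from small-gain constructions [17].

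**Paper structure.** The model is set up in §II, and §III derives consequences of CCW. Stability is treated in §IV, necessity in §V and anticipatory payoffs in §VI. An example and conclusions follow in §VII and §VIII.

**Notation.** A prime denotes transposition, $\mathbf 1$ is the all-ones vector and $[a]_+:=\max\{a,0\}$. For a vector field $K$ we write $\int_{[a,b]}K:=\int_0^1K(a+s(b-a))'(b-a)\,ds$. The letter $C$ denotes constants that may change from line to line but do not depend on the trajectory or its duration.

## II. Framework and Problem Formulation

We use the framework of [7]. With $n\ge2$ strategies, the population state lies in $\mathbb X:=\{x\in[0,1]^n\mid \mathbf 1'x=1\}$, which has diameter $\sqrt2$ and tangent space $\mathbb{TX}:=\{v\mid\mathbf 1'v=0\}$. Let $\mathbb B(p):=\arg\max_{x\in\mathbb X}x'p$.

A game is a Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$, and its Nash equilibria form the compact set $\mathbb{NE}(\mathcal F):=\{x\mid x\in\mathbb B(\mathcal F(x))\}$. It is a potential game with potential $f$ if $f(x(T))-f(x(0))=\int_0^T\mathcal F(x)'\dot x\,dt$ along every Lipschitz path in $\mathbb X$. In that case $\arg\max_{\mathbb X}f\subset\mathbb{NE}(\mathcal F)$, with equality if $f$ is concave or the Nash equilibrium is unique. We write $f_{\max}:=\max_{\mathbb X}f$.

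### A. Learning Rules

A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. It generates the dynamics
$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p):=\sum_j\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big),\tag{EDM}$$
and the correlation function $\rho(x,p):=p'\mathcal V(x,p)$.

**Definition 1 (Well-behaved rule).** A rule satisfies positive correlation (PC) if $\rho>0$ whenever $\mathcal V\neq0$. It is well-behaved if, in addition, $\mathcal V(x,p)=0$ exactly when $x\in\mathbb B(p)$.

Smith's rule $\mathcal T^{\rm Smith}_{ij}:=[p_j-p_i]_+$ is well-behaved. By [5, Proposition 1], so is the hybrid rule $\alpha\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ whenever $\alpha>0$ and $\tilde{\mathcal T}$ satisfies (PC).

### B. Payoff Mechanisms

A payoff mechanism $\mathfrak F$ is a system
$$\dot q=\mathcal G(x,q),\qquad p=\mathcal H(x,q),\tag{PM}$$
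whose state lies in a compact set $\mathbb Q\subset\mathbb R^m$. The map $\mathcal G$ is Lipschitz on $\mathbb X\times\mathbb Q$, and $\mathcal H$ is $C^1$ near that set. Inputs are Lipschitz paths in $\mathbb X$. The standing assumption of [7] is in force throughout.

**Assumption 1.** The set $\mathbb Q$ is forward invariant under every input. There is a game $\mathcal F$, the stationary game, such that $\dot x(t)\to0$ implies $p(t)-\mathcal F(x(t))\to0$ for every initial state.

A *motion* is a trajectory $z=(x,q)$ of (PM) in $\mathbb X\times\mathbb Q$ under an arbitrary input. A *solution* is a motion that also satisfies (EDM). The *work* of a motion on $[0,T]$ is
$$\mathcal W:=\int_0^Tp'\dot x\,dt .$$
For a solution it equals $\int_0^T\rho\,dt$. By Grönwall's inequality, on bounded intervals $q$ depends continuously on $q(0)$ and on the input in the uniform norm. The work is continuous too if the derivatives of the inputs converge in $L^1$.

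**Definition 2 (CCW).** The mechanism is CCW from $q_0$ if $\int_0^T\dot p'x\,dt$ is bounded below over all $T$ and all motions with $q(0)=q_0$. It is CCW if this holds for each $q_0\in\mathbb Q$.

Since $p'x$ is bounded, integration by parts shows that CCW from $q_0$ means that the work of these motions is bounded above.

Let $\Phi^y_t$ be the flow of (PM) under the constant input $y$, and let $\mathbb Q_y:=\{q\in\mathbb Q\mid\mathcal G(y,q)=0\}$. Assumption 1 gives $\mathcal H(y,q)=\mathcal F(y)$ for $q\in\mathbb Q_y$.

**Definition 3 (Forgetful mechanism).** The mechanism is forgetful at $\bar x\in\mathbb X$ if there are $\delta,\mu>0$ and $c\ge1$ such that
$$\|q(t)-\tilde q(t)\|\le ce^{-\mu t}\|q(0)-\tilde q(0)\|\tag{1}$$
for any two motions $(x,q)$ and $(x,\tilde q)$ whose common input stays within distance $\delta$ of $\bar x$. It is globally forgetful if (1) holds for all inputs.

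For $y\in\mathbb X$ within $\delta$ of $\bar x$, the maps $\Phi^y_t$ commute and are contractions for large $t$. Hence $\mathbb Q_y$ is a single point $\kappa(y)$, which is globally exponentially stable for $\Phi^y$. The map $\kappa$ is continuous because its graph is compact. The following test shows that forgetfulness is a mild requirement.

**Proposition 1.** Suppose that $\Phi^{\bar x}_t(q)\to\bar q$ for every $q\in\mathbb Q$. Suppose also that, for some $P\succ0$ and $\mu>0$,
$$(q-\tilde q)'P\big(\mathcal G(x,q)-\mathcal G(x,\tilde q)\big)\le-\mu(q-\tilde q)'P(q-\tilde q)\tag{2}$$
whenever $(x,q)$ and $(x,\tilde q)$ are near $(\bar x,\bar q)$. Then $\mathfrak F$ is forgetful at $\bar x$. Inequality (2) holds if $\mathcal G$ is $C^1$ near $(\bar x,\bar q)$ and $\partial\mathcal G/\partial q$ is Hurwitz there.

**Proof.** Let $B$ be a small closed ball about $\bar q$ in $\mathbb Q$, in the norm defined by $P$. Since $\mathcal G(\bar x,\bar q)=0$, inequality (2) with $\tilde q=\bar q$ makes $B$ invariant under inputs that stay close enough to $\bar x$. The constant input $\bar x$ brings each state into the relative interior of $B$. By continuous dependence and compactness, there are $\delta,T_0>0$ such that every motion with input within $\delta$ of $\bar x$ has $q(t)\in B$ for $t\ge T_0$. Grönwall's inequality before $T_0$ and (2) afterwards give (1). For the last claim, take $P$ from the Lyapunov equation of the Jacobian. $\square$

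### C. Problem Formulation

For $N\subset\mathbb{NE}(\mathcal F)$ define
$$\mathbb E_N:=\{(x,q)\mid x\in N,\ q\in\mathbb Q_x\},\qquad \mathbb E:=\mathbb E_{\mathbb{NE}(\mathcal F)}.$$
The compact set $\mathbb E$ is the one studied in [7], and it consists of equilibria for every well-behaved rule. We call $N$ an *isolated part* if it is nonempty and both open and closed in $\mathbb{NE}(\mathcal F)$. We ask when $\mathbb E$, or $\mathbb E_N$ for an isolated part $N$, is asymptotically stable in $\mathbb X\times\mathbb Q$.

## III. Work Extracted From a CCW Mechanism

We first compute the work along very fast and very slow segments.

**Lemma 1.** Let $w_T$ be the work of the motion that starts at $(a,q_0)$ and whose input moves to $b$ at constant velocity in time $T$. Uniformly in $q_0\in\mathbb Q$,
$$\lim_{T\to0}w_T=\int_{[a,b]}\mathcal H(\cdot,q_0),\qquad \lim_{T\to\infty}w_T=\int_{[a,b]}\mathcal F.$$

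**Proof.** The first limit follows from $\|q(t)-q_0\|\le CT$.

For the second, fix $\epsilon>0$ and put $\Delta(x,q):=\|\mathcal H(x,q)-\mathcal F(x)\|$. By Assumption 1, $\Delta\to0$ along the constant-input motion from any state $z_0$. Its mean over some interval $[0,\tau(z_0)]$ is therefore less than $\epsilon$. By continuous dependence, the same is true for all sufficiently slow motions starting in a neighborhood of $z_0$.

Cover $\mathbb X\times\mathbb Q$ by finitely many such neighborhoods, and let $\tau$ be the largest of the associated times. For large $T$, the segment is slow enough for all of them. We can then cut $[0,T]$ into consecutive intervals on which the mean of $\Delta$ is less than $\epsilon$, and a remainder of length at most $\tau$. Thus
$$\Big|w_T-\int_{[a,b]}\mathcal F\Big|\le\frac{\sqrt2}{T}\big(\epsilon T+\tau\max\Delta\big).$$
Let $T\to\infty$ and then $\epsilon\to0$. $\square$

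A memoryless CCW mechanism is a potential game [5, Theorem 1]. The next statement extends this fact.

**Proposition 2.** If $\mathfrak F$ is CCW, then $\mathcal F$ and each $\mathcal H(\cdot,q)$, $q\in\mathbb Q$, are potential games.

**Proof.** Suppose that $\mathcal F$ has circulation $\omega>0$ around an oriented triangle in $\mathbb X$. By Lemma 1, a sufficiently slow round yields work at least $\omega/2$, whatever the initial value of $q$. Repeating the round contradicts CCW. If instead $\mathcal H(\cdot,q)$ has circulation $\omega>0$, then $k$ fast rounds from $q$ yield work arbitrarily close to $k\omega$. This also contradicts CCW.

So each of these Lipschitz fields $K$ has zero circulation around all triangles. Fix $x^0\in\mathbb X$ and let $\phi(x):=\int_{[x^0,x]}K$. Then
$$\phi(b)-\phi(a)=\int_{[a,b]}K=K(a)'(b-a)+O(\|b-a\|^2),$$
so $\phi$ is a potential. $\square$

From now on, $f$ denotes a potential of $\mathcal F$. The key lemma improves the unspecified CCW bound to a sharp one at rest states. It is an analogue of Kelvin's principle that a cycle cannot produce work.

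**Lemma 2.** If $\mathfrak F$ is CCW and forgetful at $\bar x$, then every motion on $[0,T]$ starting at $(\bar x,\kappa(\bar x))$ satisfies
$$\mathcal W\le f(x(T))-f(\bar x).\tag{3}$$

**Proof.** Suppose that some input exceeds this bound by $3\eta>0$. It then exceeds it by at least $2\eta$ from every initial state in a neighborhood $O$ of $\kappa(\bar x)$.

Starting in $O$, apply this input and return slowly to $\bar x$ along a segment. By Lemma 1, the return yields work at least $f(\bar x)-f(x(T))-\eta$. Then hold the input at $\bar x$ until $q$ is again in $O$, which involves no work. The round yields at least $\eta$ and can be repeated any number of times, contradicting CCW. $\square$

**Definition 4 (Available work).** The available work $\mathcal A(z)$ is the supremum of the work over all motions of finite duration starting at $z$.

For a CCW mechanism, $\mathcal A$ is finite and
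$$\mathcal A(x,q)\ge f_{\max}-f(x),\qquad \mathcal A(z(T))+\mathcal W\le\mathcal A(z(0)).\tag{4}$$
The first inequality follows by moving slowly to a maximizer of $f$, and the second by concatenating motions. Thus $\mathcal A$ is nonincreasing along solutions for every well-behaved rule. This does not yet give stability, because CCW does not ensure that $\mathcal A$ is continuous or positive definite.

## IV. From CCW to Lyapunov Stability

### A. A Criterion Without Storage

**Theorem 1.** Let $\mathcal T$ be well-behaved, let $\mathfrak F$ be CCW, and suppose that:

**(a)** for each $x\in\mathbb{NE}(\mathcal F)$, the set $\mathbb Q_x$ is globally asymptotically stable for $\Phi^x$ on $\mathbb Q$.

Then every solution converges to $\mathbb E$. Suppose, in addition, that $N$ is an isolated part and that, for some $r>0$:

**(b)** for each $\eta>0$ there is a neighborhood of $\mathbb E_N$ such that $\mathcal W\le\eta$ for every motion that starts in it and satisfies
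$$\operatorname{dist}(x(t),N)\le r,\qquad\|\dot x(t)\|\le r\quad\text{for almost every }t.\tag{5}$$

Then $\mathbb E_N$ is asymptotically stable.

**Proof.** *Solutions without work.* We claim that if $z$ is a solution on $(-\infty,0]$ along which $\rho=0$, then $z(0)\in\mathbb E$.

By (PC), $x$ is constant. The shifts $z(\cdot-k)$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly to a solution on $\mathbb R$ with the same $x$ and with $\rho=0$. Along that solution $x\in\mathbb B(p(t))$ for all $t$, and $p(t)\to\mathcal F(x)$ as $t\to\infty$. Hence $x\in\mathbb{NE}(\mathcal F)$. The attraction in (a) is uniform because $\mathbb Q$ is compact. Since $q(0)=\Phi^x_t(q(-t))$ for all $t\ge0$, we obtain $q(0)\in\mathbb Q_x$, proving the claim.

*Attractivity.* Along any solution, $\rho\ge0$ and CCW give $\int_0^\infty\rho\,dt<\infty$. Let $z(t_k)\to\bar z$ with $t_k\to\infty$. A subsequence of $z(t_k+\cdot)$ converges to a solution on $(-\infty,0]$ that ends at $\bar z$ and has $\rho=0$. By the claim, $\bar z\in\mathbb E$.

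*Stability.* Consider $\epsilon\in(0,r]$ so small that the closed $\epsilon$-neighborhood of $\mathbb E_N$ misses $\mathbb E\setminus\mathbb E_N$, and that $\|\mathcal V(x,\mathcal H(x,q))\|\le r$ on it. If $\mathbb E_N$ is unstable, then for some such $\epsilon$ there are solutions $z_k$ with $\operatorname{dist}(z_k(0),\mathbb E_N)\to0$ that first reach distance $\epsilon$ at times $T_k$.

Since $\mathbb E_N$ consists of equilibria, Grönwall's inequality gives $T_k\to\infty$. Condition (5) holds on $[0,T_k]$, so (b) gives $\int_0^{T_k}\rho\,dt\to0$. A subsequence of $z_k(T_k+\cdot)$ thus converges to a solution on $(-\infty,0]$ with $\rho=0$, whose endpoint is at distance $\epsilon$ from $\mathbb E_N$. By the claim this endpoint is in $\mathbb E$, contrary to the choice of $\epsilon$.

Hence $\mathbb E_N$ is stable. Solutions that remain near it converge to $\mathbb E$, and therefore to $\mathbb E_N$. $\square$

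**Remark 1 (Relation to the storage theorem).** Theorem 3 of [7] assumes a $C^1$ function $\mathcal S$ and a continuous $\mathcal D\ge0$ such that $\frac d{dt}\mathcal S\le x'\dot p-\mathcal D$ along all motions. It requires that $\mathcal D$ vanish only where $\mathcal G=0$ and $\mathcal H=\mathcal F$. It also requires that $\mathcal L:=\mathcal S-\mathcal H'x+\text{const}$ be nonnegative with zero set $\mathbb E$.

These hypotheses give $\frac d{dt}\mathcal L\le-p'\dot x-\mathcal D$. Thus $\mathcal W\le\mathcal L(z(0))$, which implies CCW and (b) with $N=\mathbb{NE}(\mathcal F)$. For $x\in\mathbb{NE}(\mathcal F)$, the function $\mathcal L(x,\cdot)$ is a strict Lyapunov function for $\mathbb Q_x$, which implies (a). Hence Theorem 1 contains [7, Theorem 3].

### B. Main Result

For forgetful mechanisms, condition (b) follows from CCW and a property of $f$ alone.

**Theorem 2.** Let $\mathfrak F$ be CCW and forgetful at each Nash equilibrium of $\mathcal F$. For every well-behaved rule, the following hold:

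**(a)** Every solution converges to $\mathbb E=\{(x,\kappa(x))\mid x\in\mathbb{NE}(\mathcal F)\}$.

**(b)** Let $N$ be an isolated part on which $f$ is constant. Then $\mathbb E_N$ is asymptotically stable if every point of $N$ is a local maximizer of $f$ on $\mathbb X$, and it is unstable otherwise.

**(c)** If $\mathbb{NE}(\mathcal F)=\arg\max_{\mathbb X}f$, then $\mathbb E$ is globally asymptotically stable. In particular, this holds if the Nash equilibrium is unique or $f$ is concave.

**(d)** Conversely, if $\mathbb E$ is stable and $f(\mathbb{NE}(\mathcal F))$ has empty interior, then $\mathbb{NE}(\mathcal F)=\arg\max_{\mathbb X}f$.

The empty-interior condition holds if $\mathbb{NE}(\mathcal F)$ is countable. It also holds if $f$ is $C^{n-1}$, by Sard's theorem applied to each face of $\mathbb X$.

**Proof.** Forgetfulness implies condition (a) of Theorem 1, which proves (a).

*Stability in (b).* We verify condition (b) of Theorem 1 by comparing each motion with one that starts at rest.

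Choose finitely many points $\bar x_i\in N$, with constants $\delta_i,c_i,\mu_i$ as in Definition 3, such that the balls of radius $\delta_i/3$ about them cover $N$. Choose $\tau$ with $c_ie^{-\mu_i\tau}\le1/2$ for all $i$. Choose $r>0$ such that $\max\{r,r\tau\}\le\min_i\delta_i/3$ and $f\le f(N)$ within distance $r$ of $N$. The last requirement can be met because $N$ is a compact set of local maximizers.

On any interval of length $\tau$, an input satisfying (5) stays within $\delta_i$ of a single $\bar x_i$. The distance between two responses to this input is therefore at least halved on each such interval. Consequently,
$$\int_0^T\|q-\tilde q\|\,dt\le2\tau\max_ic_i\,\|q(0)-\tilde q(0)\|.\tag{6}$$

Now let $z=(x,q)$ satisfy (5) on $[0,T]$. Let $d:=\operatorname{dist}(z(0),\mathbb E_N)$ be attained at $(\bar x,\kappa(\bar x))$. Start a second motion at this rest state, move its input to $x(0)$ at unit speed, and then apply the input $x$. The first phase lasts at most $d$, so its work is at least $-Cd$. The second phase, denoted $(x,\tilde q)$, starts with $\|\tilde q(0)-q(0)\|\le Cd$.

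By Lemma 2, the work of the second phase is at most $f(x(T))-f(\bar x)+Cd$. By (5), (6) and the Lipschitz continuity of $\mathcal H$, it differs from the work $\mathcal W$ of $z$ by at most $Cd$. Hence
$$\mathcal W\le f(x(T))-f(N)+Cd\le Cd,\tag{7}$$
and Theorem 1 applies.

*Instability in (b).* Let $\hat x\in N$ not be a local maximizer, and take $x^k\to\hat x$ with $f(x^k)>f(N)$. For large $k$ the mechanism is forgetful at $x^k$, and $(x^k,\kappa(x^k))\to(\hat x,\kappa(\hat x))$. The solution from $(x^k,\kappa(x^k))$ has nonnegative work, so Lemma 2 gives $f(x(t))\ge f(x^k)>f(N)$ for all $t$. By (a), it converges to $\mathbb E\setminus\mathbb E_N$, which is at positive distance from $\mathbb E_N$. This extends the argument of [7, §V.D].

*Part (c).* Combine (a) with (b) for $N=\mathbb{NE}(\mathcal F)$.

*Part (d).* Fix a Nash equilibrium $\bar x$. The closure of each forward orbit of $\Phi^{\bar x}$ is connected and contains $\kappa(\bar x)$. Thus $\mathbb Q$, and hence $\mathbb X\times\mathbb Q$, is connected.

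Suppose that $\mathbb{NE}(\mathcal F)$ splits into two disjoint isolated parts $N_1$ and $N_2$. By (a), each solution converges to exactly one of the disjoint compact sets $\mathbb E_{N_1}$ and $\mathbb E_{N_2}$. Both are stable because $\mathbb E$ is, so their basins are open. These basins partition $\mathbb X\times\mathbb Q$ into two nonempty open sets, which is impossible.

Hence $\mathbb{NE}(\mathcal F)$ is connected, and its image under $f$ is an interval with empty interior. That image contains $f_{\max}$, so it equals $\{f_{\max}\}$. $\square$

### C. A Rule-Independent Lyapunov Function

The neighborhoods in Theorem 2 may depend on the rule. For a unique Nash equilibrium, the following construction removes this dependence.

**Theorem 3.** Let $\mathfrak F$ be CCW with $\mathbb{NE}(\mathcal F)=\{x^*\}$. Suppose that $\mathfrak F$ is forgetful at $x^*$ and that $\mathcal H$ is $C^2$. There is a Lipschitz function $\mathcal L:\mathbb X\times\mathbb Q\to\mathbb R_{\ge0}$, vanishing exactly at $z^*:=(x^*,\kappa(x^*))$, that is nonincreasing along the solutions of every well-behaved rule. Moreover, $\frac d{dt}\mathcal L\le-\rho$ at almost all times when the solution is in a fixed neighborhood of $z^*$. If $\mathfrak F$ is globally forgetful, this neighborhood is all of $\mathbb X\times\mathbb Q$.

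**Proof.** Take $\delta,c,\mu$ from Definition 3, with $\delta=\sqrt2$ in the global case. Let $\mathbb X_0:=\{x\in\mathbb X\mid\|x-x^*\|\le\delta\}$, and define $\mathcal A_0$ like $\mathcal A$ but with inputs restricted to $\mathbb X_0$. Since $\mathbb X_0$ is convex and contains the maximizer $x^*$, both inequalities in (4) hold for $\mathcal A_0$ on $\mathbb X_0\times\mathbb Q$. Lemma 2 gives $\mathcal A_0(z^*)=0$.

*Lipschitz continuity.* Let $\phi(x,q):=\int_{[x^*,x]}\mathcal H(\cdot,q)$, which is $C^2$. By Proposition 2, every motion satisfies
$$\mathcal W=\phi(z(T))-\phi(z(0))-\int_0^T\nabla_q\phi(z)'\mathcal G(z)\,dt .$$
The integrand is Lipschitz in $z$ and does not involve $\dot x$. By (1), the works of two motions with a common input in $\mathbb X_0$ therefore differ by at most $C\|q(0)-\tilde q(0)\|$, however fast the input is. So $\mathcal A_0$ is Lipschitz in $q$, uniformly in $x$. Moving from $x$ to $y$ at unit speed and using (4) then gives $\mathcal A_0(x,q)\ge\mathcal A_0(y,q)-C\|x-y\|$. Thus $\mathcal A_0$ is Lipschitz.

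*Definiteness.* Define
$$U(q):=\sup_{t\ge0}e^{\mu t}\|\Phi^{x^*}_t(q)-\kappa(x^*)\|.$$
By (1), $U$ is $c$-Lipschitz. It vanishes exactly at $\kappa(x^*)$ and satisfies $U(\Phi^{x^*}_t(q))\le e^{-\mu t}U(q)$. If $\ell>0$ is a Lipschitz constant of $\mathcal G$, it follows that along any motion
$$\tfrac d{dt}U\le-\mu U+c\ell\|x-x^*\|\quad\text{almost everywhere.}\tag{8}$$
Put $K:=c\ell/\mu$ and
$$\sigma(s):=\min_{x\in\mathbb X}\big\{f_{\max}-f(x)+[s-K\|x-x^*\|]_+\big\}.$$
The function $\sigma$ is Lipschitz and nondecreasing, with $\sigma(0)=0$ and $\sigma(s)>0$ for $s>0$. Also, $\sigma(K\|x-x^*\|)\le f_{\max}-f(x)\le\mathcal A_0(x,q)$. The Lipschitz function
$$\mathcal L_0:=\mathcal A_0+\max\{\mathcal A_0,\sigma(U)\}\tag{9}$$
vanishes exactly at $z^*$.

*Monotonicity.* Along a solution in $\mathbb X_0\times\mathbb Q$, (4) gives $\frac d{dt}\mathcal A_0\le-\rho\le0$ almost everywhere. At times when $\sigma(U)>\mathcal A_0$, we have $U>K\|x-x^*\|$, so $U$ is decreasing by (8). At almost all other times, the maximum in (9) has the same derivative as $\mathcal A_0$. Therefore $\frac d{dt}\mathcal L_0\le-\rho$ almost everywhere.

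If $\mathbb X_0=\mathbb X$, take $\mathcal L:=\mathcal L_0$. Otherwise let $m_0>0$ be the minimum of $f_{\max}-f(x)$ over $x\in\mathbb X$ with $\|x-x^*\|\ge\delta$. Set $\mathcal L:=\min\{\mathcal L_0,m_0\}$ on $\mathbb X_0\times\mathbb Q$ and $\mathcal L:=m_0$ elsewhere. Since $\mathcal L_0\ge m_0$ where $\|x-x^*\|=\delta$, this function is Lipschitz. Along solutions, its derivative is almost everywhere at most $-\rho$ where $\mathcal L<m_0$, and zero where $\mathcal L=m_0$. $\square$

## V. Necessity of the Hypotheses

### A. Forgetfulness

Theorem 2 becomes false if forgetfulness is replaced by global asymptotic stability of the rest state, even when the potential is strictly concave.

**Example 1.** Let $n=2$, $y:=x_1$, $q=(u,v)$ and $\mathbb Q:=\{(u,v)\mid 0\le u\le1,\ u^2\le v\le u\}$. With $w:=v-u^2$, $\beta:=(y-u)^2$ and $\gamma:=yuw$, consider
$$\dot u=(yw-\beta)u,\qquad\dot v=(yw-2\beta)v,\qquad p=[\,\gamma-y^4\ \ \ 0\,]'.$$
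The state $q=0$ is fixed under every input. From any other state, $u$ stays positive, and with $s:=v/u$ we have
$$\dot s=-\beta s,\qquad \dot w=\big(y(v-2u^2)-2\beta\big)w.$$
Hence $u\le s\le1$ persists, and $\mathbb Q$ is invariant.

Moreover, $\frac d{dt}(u-2s)\ge\gamma+\beta u$ and $u-2s\in[-2,0]$, so $\int_0^\infty(\gamma+\beta u)\,dt\le2$. Since $\gamma$ is nonnegative and Lipschitz in time, $\gamma\to0$. Thus Assumption 1 holds with $\mathcal F=[-y^4\ \ 0]'$ and $f=-y^5/5$. The only Nash equilibrium is $y=0$.

Both $|\dot u|$ and $|\dot v|$ are at most $\gamma+2\beta u$, so the total variation of $q$ is bounded uniformly over all motions. The work is the increment of $f$ plus $\int uw\,d(y^2/2)$, and integration by parts bounds it. The mechanism is therefore CCW. Under the input $y=0$ we have $\dot u=-u^3$ and $0\le v\le u$, so $q=0$ is globally asymptotically stable.

Now take the well-behaved rule $\mathcal T^{\rm Smith}/\max\{1-2y,1/2\}$. On the segment $0<y=u=v\le1/4$, we have $p_1=u^3(1-2u)$ and
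$$\dot y=\dot u=\dot v=u^3(1-u).$$
Solutions starting on this segment, however close to the origin, reach $y=1/4$. Hence $\mathbb E$ is unstable, although it attracts every solution by Theorem 1.

### B. Counterclockwise Dissipativity

We first show that a simple closed curve aligned with the payoffs can be traced by a well-behaved rule. A subscript $\theta$ denotes differentiation with respect to $\theta\in\mathbb R/\mathbb Z$.

**Lemma 3.** Let $x(\theta)$ be a smooth embedded closed curve in the relative interior of $\mathbb X$. Let $p(\theta)$ be continuous with $p'x_\theta>0$, and let $s(\theta)>0$ be Lipschitz. There is a well-behaved hybrid rule with $\mathcal V(x(\theta),p(\theta))=s(\theta)x_\theta(\theta)$ for all $\theta$.

**Proof.** The map $x(\theta)\mapsto s(\theta)x_\theta(\theta)$ is Lipschitz on the curve, so it extends to a Lipschitz map $w:\mathbb X\to\mathbb{TX}$. Put $u(x,p):=w(x)-\alpha\mathcal V^{\rm Smith}(x,p)$. For small $\alpha>0$, we have $p'u>0$ on the compact set $\Gamma:=\{(x(\theta),p(\theta))\}$.

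Choose a Lipschitz function $\chi\ge0$ that equals $1$ on $\Gamma$ and has compact support in the set where $p'u>0$ and $\min_ix_i>0$. For large $K$, the rates $\tilde{\mathcal T}_{ij}:=\chi\,(u_j+Kx_j)$ are nonnegative. Since $\mathbf 1'u=0$, they generate
$$\tilde{\mathcal V}_i=\chi(u_i+Kx_i)-\chi Kx_i=\chi u_i.$$
Thus $\tilde{\mathcal T}$ satisfies (PC), and $\alpha\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ is the required rule. $\square$

Write $\mathfrak F+\nabla\psi$ for the mechanism with output $\mathcal H(x,q)+\nabla\psi(x)$.

**Theorem 4.** Let $n\ge4$, let $\mathfrak F$ be forgetful at some $\bar x$, and put $\bar q:=\kappa(\bar x)$.

**(a)** If $\mathfrak F$ is not CCW from $\bar q$, there are a polynomial $\psi$ and a well-behaved hybrid rule for which $\mathfrak F+\nabla\psi$ has a periodic solution with $\dot x(t)\ne0$ for all $t$.

**(b)** If $\mathfrak F$ is globally forgetful, then it is CCW from $\bar q$ if and only if, for every $C^2$ function $\psi$ and every well-behaved rule, all solutions for $\mathfrak F+\nabla\psi$ converge to the corresponding set $\mathbb E$.

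**Proof.** *A loop with positive work.* Suppose that $\mathfrak F$ is not CCW from $\bar q$, and let $M:=\max\|\mathcal H\|$. Some motion with $q(0)=\bar q$ has work greater than $2\sqrt2M$. Precede its input by a segment from $\bar x$, traversed so fast that the original part still has work greater than $2\sqrt2M$. Append a segment back to $\bar x$. Each segment contributes at least $-\sqrt2M$. We obtain an input on some interval $[0,T]$, with $x(0)=x(T)=\bar x$, that yields positive work from $\bar q$ and from nearby states.

*A periodic motion.* Hold this input at $\bar x$ for a further time $\tau$, and repeat it periodically. The period map $\mathbb Q\to\mathbb Q$ has Lipschitz constant at most $ce^{\ell T-\mu\tau}$, where $\ell$ is a Lipschitz constant of $\mathcal G$. Its image lies within $ce^{-\mu\tau}\operatorname{diam}\mathbb Q$ of $\bar q$. For large $\tau$ it is a contraction, and its fixed point gives a periodic motion with positive work per period.

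*An embedded input.* The same contraction bound holds for every input of the same period that is uniformly within $\delta$ of this one. The fixed point therefore depends continuously on the input. The work per period stays positive under perturbations that are uniformly small and whose derivatives are small in $L^1$.

Mollify the input and shrink it slightly towards the barycenter of $\mathbb X$. By Whitney's theorem [18, Ch. 2], a smooth closed curve in dimension $n-1\ge3$ can be approximated in $C^1$ by smooth embeddings. We may thus assume that the input is a smooth embedded closed curve in the relative interior of $\mathbb X$.

*Alignment.* Let $\omega>0$ be the mean of $p'\dot x$ over a period. The function $t\mapsto\int_0^t(\omega-p'\dot x)\,ds$ is periodic and $C^1$. Since the curve is embedded, this function equals $\psi(x(t))$ for some $C^1$ function $\psi$ on $\mathbb R^n$. Then $(p+\nabla\psi(x))'\dot x=\omega>0$. Positivity persists when $\psi$ is replaced by a polynomial that is $C^1$-close to it on $\mathbb X$. Lemma 3 turns the periodic motion into a solution, proving (a).

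*Part (b).* One direction follows from (a). For the other, take a solution for $\mathfrak F+\nabla\psi$ and compare it with the motion that has the same input and starts from $\bar q$. Since $\dot x$ is bounded, (1) shows that their works differ by a bounded amount. The term $\nabla\psi$ also contributes bounded work. Thus $\int_0^\infty\rho\,dt<\infty$, which is the only consequence of CCW used in the attractivity proof of Theorem 1. $\square$

## VI. Anticipatory Action and Concavity

Let $f$ and $g$ be $C^2$ near $\mathbb X$, and let $\lambda:\mathbb X\times\mathbb X\to[\lambda_{\min},\infty)$ be Lipschitz, with $\lambda_{\min}>0$. The anticipatory mechanisms of [7] have $\mathbb Q=\mathbb X$ and
$$\dot q=\lambda(x,q)(x-q),\qquad p=\nabla f(x)+\nabla g(x)-\nabla g(q).\tag{APM}$$
They satisfy Assumption 1 with $\mathcal F=\nabla f$ [7, Lemma 2]. They are forgetful at every point, with $\kappa(x)=x$. Indeed, Proposition 1 applies with $P=I$ because
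$$(q-\tilde q)'\big(\mathcal G(x,q)-\mathcal G(x,\tilde q)\big)\le\big(-\lambda_{\min}+C\|x-\tilde q\|\big)\|q-\tilde q\|^2 .$$

As in [7], let $\mathcal B_{-g}(x,q):=g(q)-g(x)+\nabla g(q)'(x-q)$. Theorem 5 of [7] assumes that $f$ is concave and that $\nabla^2g$ is negative definite on $\mathbb{TX}$ throughout $\mathbb X$.

**Theorem 5.** The following hold for (APM):

**(a)** The mechanism is CCW if and only if $g$ is concave on $\mathbb X$.

**(b)** If $g$ is concave, all conclusions of Theorem 2 hold, and the available work is the Lyapunov function of [7]:
$$\mathcal A(x,q)=f_{\max}-f(x)+\mathcal B_{-g}(x,q).\tag{10}$$

**(c)** Let $n\ge3$ and let $f$ be strictly concave on $\mathbb X$. Suppose that $v'\nabla^2g(y)v>0$ for some $v\in\mathbb{TX}$ and some $y$ in the relative interior of $\mathbb X$. Add to the payoff a constant vector $b$ such that $\nabla f(y)+b$ is a multiple of $\mathbf 1$. Then some well-behaved hybrid rule has a periodic solution with $\dot x(t)\neq0$ for all $t$.

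Consequently, for $n\ge3$ and strictly concave $f$, global asymptotic stability holds for all constant payoff offsets and all well-behaved rules if and only if $g$ is concave.

**Proof.** *Parts (a) and (b).* Differentiation gives the identity behind [7, Theorem 4]:
$$\tfrac d{dt}\big(f_{\max}-f(x)+\mathcal B_{-g}(x,q)\big)=-p'\dot x+\lambda\,(x-q)'\nabla^2g(q)(x-q).$$
If $g$ is concave, the last term is nonpositive and $\mathcal B_{-g}\ge0$. Integration gives CCW and the inequality $\le$ in (10). Next, direct computation gives
$$\int_{[x,q]}\mathcal H(\cdot,q)=f(q)-f(x)+\mathcal B_{-g}(x,q).\tag{11}$$
Moving the input fast from $x$ to $q$ and then slowly to a maximizer of $f$ proves $\ge$ in (10), by Lemma 1.

Conversely, suppose that the mechanism is CCW. Start at $(q,q)$ and move the input fast to $x$. Lemmas 1 and 2, with (11) traversed in reverse, give $\mathcal B_{-g}(x,q)\ge0$. Since $x$ and $q$ are arbitrary, $g$ is concave.

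*Part (c).* Replace $f(x)$ by $f(x)+b'x$, so that $y$ is the unique maximizer. Choose a two-dimensional plane in $y+\mathbb{TX}$ containing $y$ and $y+v$. For small $r>0$, the level set $f=f(y)-r$ in this plane and in $\mathbb X$ is a closed convex curve near $y$. Concavity gives $\nabla f(\gamma)'(y-\gamma)\ge r$ at each of its points $\gamma$. The curve therefore has a regular $C^2$ parametrization $\gamma(\theta)$, $\theta\in\mathbb R/\mathbb Z$.

At some point its tangent is parallel to $v$. For small $r$, the function $J:=\gamma_\theta'\nabla^2g(\gamma)\gamma_\theta$ is positive there. Choose a smooth weight $a(\theta)>0$, concentrated near that point, such that $\omega:=\int_0^1aJ\,d\theta>0$. Define the periodic $C^1$ map
$$\eta(\theta):=\frac{y-\gamma(\theta)}{\nabla f(\gamma(\theta))'(y-\gamma(\theta))}\int_0^\theta(\omega-aJ)\,ds\ \in\mathbb{TX}.$$
It satisfies
$$\big(\nabla f(\gamma)'\eta\big)_\theta+aJ>0,\tag{12}$$
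because the left side equals $\omega$. After a $C^1$-small change, we may assume that $\eta$ is smooth and (12) still holds.

For small $\epsilon>0$, put
$$q:=\gamma+\epsilon\eta,\qquad x:=q+\epsilon a\,q_\theta .$$
Then $x=\gamma+\epsilon\xi+O(\epsilon^2)$ in $C^1$, where $\xi:=\eta+a\gamma_\theta$. Since $\nabla f(\gamma)'\gamma_\theta=0$, we have, uniformly in $\theta$,
$$\nabla f(x)'x_\theta=\epsilon\big(\nabla f(\gamma)'\xi\big)_\theta+o(\epsilon)=\epsilon\big(\nabla f(\gamma)'\eta\big)_\theta+o(\epsilon),$$
$$\big(\nabla g(x)-\nabla g(q)\big)'x_\theta=\epsilon aJ+o(\epsilon).$$
Fix $\epsilon$ so small that $p'x_\theta>0$ by (12), both curves lie in the relative interior of $\mathbb X$, and $x$ is an embedding. These properties persist when $q$ is replaced by a $C^2$-close smooth curve in $\mathbb X$ and $x$ is recomputed from it.

Finally, introduce time by $\dot\theta=\epsilon a\,\lambda(x,q)$, which is positive and Lipschitz in $\theta$. Then $\dot q=\lambda(x,q)(x-q)$, so $(x,q)$ is a periodic motion. Lemma 3 makes it a solution.

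For the final assertion, note that an offset preserves the concavity of $f$, so (b) gives sufficiency. A nonconcave $g$ admits $y$ and $v$ as in (c), which gives necessity. $\square$

## VII. Congestion Game With Dynamic Tolls

Consider the three-route congestion game of [7, §VI],
$$\mathcal F(x)=-\big[\,5+6(x_1+x_3)\quad 16x_2^2+4\quad 4+6x_1+10x_3\,\big]'.$$
The Hessian of its potential is negative definite on $\mathbb{TX}$, and its only Nash equilibrium is $x^*=[1/4\ \ 1/2\ \ 1/4]'$.

The toll in [7] corresponds to $g=kf$ with $k>0$. Theorem 5 settles the case of an arbitrary real gain: global asymptotic stability holds for all well-behaved rules if and only if $k\ge0$. For each $k<0$, part (c) with $y=x^*$ and $b=0$ provides a rule that cycles.

Our second toll is outside the reach of [7, Theorem 3]. Filter the share of the third route by
$$\dot q_1=x_3-q_1,\qquad\dot q_2=q_1-q_2,\qquad\dot q_3=q_2-q_3,\qquad\mathbb Q=[0,1]^3.$$
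Charge that route the toll $\vartheta:=x_3-2q_1+3q_2-2q_3$, so that $p=\mathcal F(x)-\vartheta\,[0\ \ 0\ \ 1]'$. This mechanism is globally forgetful and has stationary game $\mathcal F$. Writing $e:=\dot q$, we have $\vartheta=e_1-e_2+2e_3$, and differentiation verifies
$$\vartheta\dot x_3=\tfrac12\tfrac d{dt}\big(\vartheta^2+3e_2^2-4e_2e_3+4e_3^2\big)+2(e_1-2e_2+2e_3)^2 .$$
The work is therefore bounded above. Theorem 2 gives global asymptotic stability under every well-behaved rule, and Theorem 3 gives a global Lyapunov function common to these rules.

On the other hand, the transfer function from $x_3$ to $\vartheta$ is $s(s^2+s+2)/(s+1)^3$, which equals $1/2$ at $s=\sqrt{-1}$. For small $\epsilon>0$, the input $x=x^*+\epsilon\sin t\,[-1\ \ 0\ \ 1]'$ thus has a periodic motion with $\vartheta=\frac\epsilon2\sin t$ and zero work per period. Integrating the storage inequality of Remark 1 over a period forces $\mathcal D=0$ along this motion, although $p\ne\mathcal F(x)$ whenever $\sin t\ne0$. Hence no choice of $\mathcal S$ and $\mathcal D$ satisfies the hypotheses of [7, Theorem 3].

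## VIII. Conclusions

For CCW mechanisms that are forgetful at Nash equilibria, the potential of the stationary game decides stability under every well-behaved rule. Neither a storage function nor strict dissipation has to be assumed. Forgetfulness cannot be replaced by asymptotic stability, and without CCW an added potential game can produce cycles.

Two questions remain open. We do not know whether the Lipschitz function of Theorem 3 can always be replaced by a continuously differentiable one. We also do not know whether Theorem 4 extends to general mechanisms with two or three strategies.
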